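\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,booktabs,graphicx}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\title{Near-Optimal Belief Size in Distributed Online Convex Optimization with Nonseparable Costs and Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

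\begin{document}
\maketitle

\begin{abstract}
This paper determines how much an agent must remember and share in distributed online convex optimization with nonseparable Lipschitz costs and constraints and private action sets. Existing algorithms for general nonseparable problems give each of the $N$ agents a belief of the entire joint action. We allow a belief to be any string of $s$ bits. Actions have a fixed dimension $k$, and the agents form $K$ balanced classes within which the global functions are anonymous; $K=N$ imposes no symmetry. On every connected bounded-degree network with average distance $\Delta$, and for horizons $T$ at least the diameter, we prove that the minimax value of the larger of regret and cumulative constraint violation (\textsc{ccv}) is
\[
\sqrt{\Delta T}+T\min\{1,K/s\}^{2/k}
\]
up to logarithmic factors, provided $s+\log(NT)$ is below a small multiple of $N$. Without symmetry, every algorithm in this range has linear worst-case regret and \textsc{ccv}, so beliefs of order $N$ are unavoidable. With full anonymity, $\tilde O(T^{k/4})$ bits give $\tilde O(\sqrt{\Delta T})$ regret and \textsc{ccv}, and the belief size depends on $N$ only through logarithms. The upper bound is attained by a deterministic belief fusion algorithm that needs neither smoothness nor Slater's condition. The lower bound allows unlimited computation and shared randomness.
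\end{abstract}

\section{Introduction}
In distributed online convex optimization (\textsc{d-oco}), networked agents act before the current cost and constraint are known. They are judged by their regret \cite{zinkevich} and by their cumulative constraint violation (\textsc{ccv}). When the functions are sums of local terms, it is enough for neighbors to exchange local decisions or multipliers \cite{yi,yuan}.

A nonseparable function can be evaluated only at a joint action. The standard response is to let every agent estimate the actions of all the others \cite{limarden,lee}. Pan et al.\ \cite{pan} bring this idea to time-varying constraints with their belief consensus algorithm. Its drawback is that each agent stores and broadcasts a matrix with one column per agent. Their follow-up \cite{pan2} reduces how often the matrix is sent and leaves its compression open.

This drawback is most serious in the applications that motivate the model. As observed in \cite{pan}, nonseparable objectives often come from large anonymous populations, such as traffic flows and robot swarms. The spread of a swarm and the average load of the worst-off tenth of a population are convex examples. They ignore the identities of the agents, but they are not functions of the mean action. Two questions follow. Is a belief of the whole joint action necessary? If the population is anonymous, how short can a belief be?

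We answer both. Our algorithm divides the agents into a few groups and keeps only the size and mean action of each group. With $m$ groups in dimension $k$, an action may be about $m^{-1/k}$ away from its group mean. The groups can nevertheless be chosen so that \emph{every} anonymous convex Lipschitz function changes by only $O(m^{-2/k})$. They can therefore be formed before the next function is revealed. We call the resulting method \emph{distributed online primal-dual with belief fusion} (\textsc{dopbf}).

\paragraph{Contribution}
Let the agents form $K$ anonymity classes, and let $s$ be the number of bits that each agent keeps and shares between rounds. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log(NT)$ and constants depending on $k$ and the maximum degree.

Theorem~\ref{thm:upper} bounds the regret and \textsc{ccv} of \textsc{dopbf} by $\tilde O(\sqrt{\Delta T}+T(K/s)^{2/k})$. Theorem~\ref{thm:lower} shows that the second term, capped at $T$, is necessary for each metric and for every algorithm. It assumes balanced classes and that $s+\log(NT)$ is below a small multiple of $N$. Proposition~\ref{prop:net} shows that the first term is necessary for regret once $T$ is at least the diameter.

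Together, these results give the trade-off between belief size and performance on every bounded-degree network, up to logarithms (Theorem~\ref{thm:main}). For $K=N$, they show that the linear belief size of \cite{pan} cannot be avoided at subexponential horizons. For an anonymous swarm in the plane, $\tilde O(\sqrt T)$ bits suffice for near-optimal regret.

\paragraph{Related Works}
Table~\ref{tab} lists the closest results. The violation proof in \cite{pan} sums the signed values of the constraint rather than their positive parts, so we quote its bounds as stated and do not use them. Aggregative methods \cite{agg} avoid joint beliefs when the coupling passes through a prescribed finite-dimensional average. Compressed \textsc{d-oco} \cite{compress} shortens messages, but every agent still stores the full decision vector. We know of no earlier lower bound on belief size for this problem, and of no earlier algorithm with short beliefs for arbitrary anonymous convex functions.

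Several of our tools are borrowed. The exponent $2/k$ appears in Dudley's approximation of convex bodies \cite{dudley}. It also appears in Kartowsky and Tal's merging of channel outputs \cite{kt}, which controls one given functional, the mutual information. Our pairing argument adapts these ideas, and we make it uniform over functions with a graph-fitting program like that of \cite{dks}. We also use merge-and-reduce \cite{bs}, interleaved learners for delayed feedback \cite{wo}, and a doubling version of the exponential multiplier of Sinha and Vaze \cite{sv}. Theorem~\ref{thm:lower} counts protocols, in the spirit of \cite{dko}. Proposition~\ref{prop:net} combines the usual delay argument \cite{wan} with Bourgain's embedding \cite{bourgain}.

\begin{table}[!ht]
\centering
\caption{Belief size and performance. Network factors are omitted for prior work. The lower bounds require $s+\log(NT)\le cN$ for a small constant $c$.}
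\label{tab}
\resizebox{\linewidth}{!}{
\begin{tabular}{lllll}
\toprule
Refs & Coupling & Belief & Regret & \textsc{ccv}\\
\midrule
\cite{yi,yuan} & separable & local variables & $O(\sqrt T)$ & $O(T^{3/4})$\\
\cite{lee} & general, smooth & $\Theta(N)$ reals & $O(\sqrt T)$ & no constraints\\
\cite{pan} & general & $\Theta(N)$ reals & $O(\sqrt T)$ & $O(\sqrt T)$\\
\cite{pan2} & general, smooth, Slater & $\Theta(N)$ reals & $O(T^{2/3})$ & $O(T^{2/3})$, signed\\
Thm.~\ref{thm:upper} & general & $\tilde O(N)$ bits & $\tilde O(\sqrt{\Delta T})$ & $\tilde O(\sqrt{\Delta T})$\\
Thm.~\ref{thm:upper} & anonymous & $\tilde O(T^{k/4})$ bits & $\tilde O(\sqrt{\Delta T})$ & $\tilde O(\sqrt{\Delta T})$\\
\midrule
Thm.~\ref{thm:lower} & general & $s$ bits & $\Omega(T)$ & $\Omega(T)$\\
Thm.~\ref{thm:lower} & anonymous & $s$ bits & $\tilde\Omega(Ts^{-2/k})$ & $\tilde\Omega(Ts^{-2/k})$\\
\bottomrule
\end{tabular}}
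\end{table}

\section{Problem Formulation}
The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, are the nodes of a graph $G$ with hop distance $\dist$ and average distance
\[
\Delta\triangleq\frac1{N^2}\sum_{i,j}\dist(i,j).
\]
They are partitioned into $K$ known \emph{classes}, called \emph{balanced} if none has more than $2N/K$ members.

Let $|\cdot|$ be the Euclidean norm of $\mathbb R^k$ and $\B$ its closed unit ball. Agent $i$ has a nonempty compact convex action set $\X_i\subseteq\B$, known only to itself, and $\X\triangleq\prod_i\X_i$. A \emph{profile} is a tuple $\bx=(x_1,\dots,x_N)$ of points in $\mathbb R^k$. Lipschitz constants and subgradients of functions of profiles refer to
\[
\langle\bx,\by\rangle\triangleq\frac1N\sum_i x_i^\top y_i,\qquad \|\bx\|^2\triangleq\langle\bx,\bx\rangle .
\]

In round $t\le T$, the agents execute $\ba_t\in\X$. A global cost $F_t$ and a constraint $g_t$, both defined on all profiles, are then revealed to everyone. A local cost $f_{i,t}:\mathbb R^k\to\mathbb R$ is revealed to agent $i$ alone. The team's cost is
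\[
f_t(\bx)\triangleq F_t(\bx)+\frac1N\sum_i f_{i,t}(x_i).
\]
Taking $f_{i,t}=0$ gives the feedback model of \cite{pan}. A vector of constraints is handled by letting $g_t$ be its largest component.

\begin{definition}[Regret and Violation]
Let $\ba^\star$ minimize $\sum_tf_t$ over $\{\ba\in\X:g_t(\ba)\le0\text{ for all }t\}$. Then
\[
\mathcal R\triangleq\sum_{t=1}^T\big(f_t(\ba_t)-f_t(\ba^\star)\big),\qquad
\mathcal C\triangleq\sum_{t=1}^T[g_t(\ba_t)]^+ .
\]
\end{definition}

\begin{definition}[$s$-Bit Belief Algorithm]
Each agent holds a string of $s$ bits, its \emph{belief}. In round $t$, agent $i$ reads its own belief and those of its neighbors, and chooses $a_{i,t}\in\X_i$. It then observes $(F_t,g_t,f_{i,t})$ and writes a new belief. Nothing else is kept between rounds. The initial belief and both decision rules may depend arbitrarily on $i,t,T,G$, the classes, $\X_i$, and a random seed shared by all agents.
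\end{definition}

Belief consensus \cite{pan} has this read--act--update form, with a belief of $kN$ real numbers and the multipliers.

\section{Distributed Online Primal-Dual with Belief Fusion}
The algorithm sends summaries up a tree and prices down it. Its only free parameter is an integer $m\ge1$.

Choose a root $o$ that minimizes $\sum_i\dist(o,i)$, and a shortest-path tree rooted at $o$. \emph{Layer} $\ell\ge0$ consists of the agents with $2^\ell\le\dist(o,i)+1<2^{\ell+1}$. For each nonempty layer, let $\theta_\ell$ be its fraction of the population, and put
\[
\tau_\ell\triangleq2^{\ell+2},\quad
\alpha_\ell\triangleq\sqrt{\frac{\theta_\ell}{\tau_\ell T}},\quad
A\triangleq\sum_\ell\sqrt{\theta_\ell\tau_\ell T}.
\]
There are at most $\log_2(2N)$ layers, and $\sum_\ell\theta_\ell\tau_\ell\le4(\Delta+1)\le12\Delta$. By Cauchy--Schwarz,
\begin{equation}\label{eq:A}
1\le A\le\sqrt{12\,\Delta T\log_2(2N)}.
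\end{equation}

Layer $\ell$ cuts time into blocks of $\tau_\ell$ rounds. Each of its agents keeps two iterates in $\B$, one active in odd blocks and the other in even blocks. We write $y_{i,t}$ for the active iterate. The map $\rd$ rounds every coordinate toward zero to a multiple of $1/(kT)$. It moves a scalar or a vector in $\mathbb R^k$ by at most $1/T$ and never increases its length.

A \emph{packet of rank $j$} is a set of $2^j$ agents from one class and one layer, divided into at most $m$ \emph{groups}. It is stored as its class, its rank, and the size and iterate sum of each group. The identities of the members are omitted.

The \emph{upward pass} of a layer proceeds from its deepest agents to the root. Each node collects its children's packets and, if it belongs to the layer, adds a packet of rank $0$ for itself. While two of its packets have the same class and the same rank $j$, it unites them into one of rank $j+1$. If the union has more than $m$ groups, the node merges groups by applying Lemma~\ref{lem:fusion} below to the group means. It forwards the remaining packets and records which forwarded group contains each collected group.

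In the \emph{downward pass}, these records carry one vector per group from the root to the group's members. Layer $\ell$ has depth at most $2^{\ell+1}-2$, so a downward pass, a local update, and an upward pass fit in one block. They are performed for the inactive iterate.

The root therefore always holds groups for all active iterates. Let $\hat\by_t$ be the profile that gives each agent the mean of $\by_t$ over its group. The root knows $\hat\by_t$ up to permutations within classes. Under Assumption~\ref{ass:anon} below, this is enough to evaluate $F_t$ and $g_t$ there. It is also enough to find subgradients that are constant on groups: average any subgradient over the permutations within groups, all of which fix $\hat\by_t$. Algorithm~\ref{alg} gives the full procedure.

\begin{algorithm}[t]
\caption{\textsc{dopbf}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $Q_0=0$ and all iterates are $0$. Packets and records are those of an upward pass on zero iterates, which every node can precompute.
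\For{$t=1,\dots,T$}
\State Each agent executes the projection $a_{i,t}=\mathcal P_{\X_i}(y_{i,t})$, takes $r_{i,t}\in\partial f_{i,t}(y_{i,t})$, and adds $\rd(r_{i,t})$ to its sum for the current block.
\State The root performs the dual update
\[
Q_t=Q_{t-1}+\rd\big([g_t(\hat\by_t)]^+\big),\quad \lambda_t=2^{\lfloor Q_t/(18A)\rfloor}.
\]
\State The root takes $\bp_t\in\partial F_t(\hat\by_t)$ and $\bq_t\in\partial[g_t]^+(\hat\by_t)$, constant on groups. It adds the common value $\rd(p_{i,t})+\lambda_t\rd(q_{i,t})$ to each group's price for the current block.
\ForAll{layers $\ell$ whose block $I$ ends at $t$}
\State During the next block, pass the prices and $\lambda_t$ down. Each agent replaces the iterate used in $I$ by
\[
\rd\Big(\mathcal P_{\X_i}\Big(y_{i,t}-\frac{\alpha_\ell}{\lambda_t}\sum_{\nu\in I}d_{i,\nu}\Big)\Big),
\]
where $d_{i,\nu}=\rd(p_{i,\nu})+\lambda_\nu\rd(q_{i,\nu})+\rd(r_{i,\nu})$. Then run an upward pass on the new iterates.
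\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Assumptions}
All instances in this paper, including those in the lower bounds, satisfy the following conditions.

\begin{assumption}[Regularity]\label{ass:reg}
$F_t$ and $g_t$ are convex and $1$-Lipschitz. Each $f_{i,t}$ is convex and $L_{i,t}$-Lipschitz, with $\frac1N\sum_iL_{i,t}^2\le1$. Some $\ba\in\X$ satisfies $g_t(\ba)\le0$ for all $t$.
\end{assumption}

\begin{assumption}[Anonymity Within Classes]\label{ass:anon}
$F_t$ and $g_t$ are unchanged when the actions of two agents in the same class are swapped.
\end{assumption}

\begin{assumption}[Network]\label{ass:net}
$G$ is fixed, undirected, and connected, with maximum degree at most $\kappa$.
\end{assumption}

\begin{remark}[Scope of the Assumptions]
Assumption~\ref{ass:reg} is the usual Euclidean bound on subgradients, rescaled so that its product with the radius of $\B^N$ is one. Assumption~\ref{ass:anon} is void when $K=N$. It never restricts $\X_i$ or $f_{i,t}$, so agents in one class may need very different actions.
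\end{remark}

\subsection{Theoretic Analysis}
Call a function of profiles \emph{admissible} if it is convex, $1$-Lipschitz, and invariant under permutations within classes. We measure the error of a belief by
\[
\delta(\bx,\by)\triangleq\sup_{F\text{ admissible}}\{F(\bx)-F(\by)\}.
\]
This quantity is not symmetric, but it satisfies the triangle inequality. We also use it for a subset $S$ of a class, regarded as a one-class population with its norm normalized by $|S|$.

The upper bound rests on three lemmas. The first constructs the groups, the second follows the error up the tree, and the third controls the primal updates. All proofs are in the Appendix.

\begin{lemma}[Fusion]\label{lem:fusion}
Let a one-class population $S$ be divided into groups, and let $\bx\in\B^S$ be constant on each group. For every $m\ge1$, the groups can be merged into at most $m$ groups, using only their sizes and values, so that the profile $\hat\bx$ of new group means satisfies
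\[
\delta(\bx,\hat\bx)\le C_km^{-2/k},\qquad C_k=O(k^3).
\]
\end{lemma}

Put $\epsilon\triangleq0$ if no class has more than $m$ members, and $\epsilon\triangleq C_km^{-2/k}\log_2N$ otherwise.

\begin{lemma}[One-Sided Belief Error]\label{lem:err}
Let $F$ be admissible, and let $\bp\in\partial F(\hat\by_t)$ be constant on groups. For every profile $\bu$,
\[
F(\by_t)-\epsilon\le F(\hat\by_t)\le F(\bu)+\langle\bp,\by_t-\bu\rangle .
\]
\end{lemma}

\begin{lemma}[Primal Drift]\label{lem:drift}
For all $\bu\in\X$ and $t\le T$,
\[
\sum_{\nu=1}^t\langle\bp_\nu+\br_\nu+\lambda_\nu\bq_\nu,\ \by_\nu-\bu\rangle\le17A\lambda_t .
\]
\end{lemma}

The second inequality of Lemma~\ref{lem:err} has no error term. For this reason, the belief error is never multiplied by the dual variable, and it enters both metrics additively.

\begin{theorem}[Regret and Violation]\label{thm:upper}
Under Assumptions~\ref{ass:reg}--\ref{ass:net}, Algorithm~\ref{alg} is a deterministic $s$-bit belief algorithm with
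\[
s=O\big(k\log(kNT)\cdot\min\{\kappa Km\log^2(2N),\,N\}\big).
\]
With $A$ bounded as in \eqref{eq:A}, it guarantees
\[
\mathcal R\le23A+\epsilon T,\qquad
\mathcal C\le19A\log_2(44T)+\epsilon T .
\]
\end{theorem}

No other use of the $s$ bits does substantially better, even for a fixed function that the agents know in advance.

\begin{theorem}[Belief Lower Bound]\label{thm:lower}
Let $G$ satisfy Assumption~\ref{ass:net}, let the classes be balanced, and suppose that
\[
n\triangleq\lceil6(\kappa+2)s+8\ln(32NT)\rceil\le N/2 .
\]
There is an admissible $F$ with the following property. Set $F_t=g_t=F$ and $f_{i,t}=0$ for all $i,t$. For every $s$-bit belief algorithm, there are action sets such that Assumption~\ref{ass:reg} holds and
\[
\E\mathcal R=\E\mathcal C\ge c_0\,T\min\{1,K/n\}^{2/k},
\]
where $c_0>0$ is an absolute constant.
\end{theorem}

\begin{proposition}[Network Lower Bound]\label{prop:net}
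Let $G$ be connected, and let $T$ be at least its diameter. For any classes and any belief algorithm, with no limit on $s$, some instance satisfying Assumptions~\ref{ass:reg} and~\ref{ass:anon} has
\[
\E\mathcal R\ge c_1\sqrt{\Delta T}/\log(2N),
\]
where $c_1>0$ is an absolute constant.
\end{proposition}

For a given network, classes, and horizon, let $\mathcal M(s)$ be the infimum over $s$-bit belief algorithms of the supremum over instances of $\max\{\E\mathcal R,\E\mathcal C\}$.

\begin{theorem}[Belief--Performance Trade-off]\label{thm:main}
Fix $k$ and $\kappa$. There are constants $c,C>0$ such that the following holds under Assumptions~\ref{ass:reg}--\ref{ass:net}, for balanced classes and $T$ at least the diameter of $G$. If $s\ge1$ and $s+\log(NT)\le cN$, then
\[
\mathcal M(s)=\tilde\Theta\Big(\sqrt{\Delta T}+T\min\{1,K/s\}^{2/k}\Big).
\]
If $s\ge CN\log(NT)$, then $\mathcal M(s)=\tilde\Theta(\sqrt{\Delta T})$.
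\end{theorem}

\begin{remark}[Required Belief Size]
Fix $k,\kappa$ and balanced classes, and let $\varepsilon<c_0$. By Theorem~\ref{thm:lower}, keeping either metric below $\varepsilon T$ on all instances requires
\[
s+\log(NT)=\Omega\big(\min\{N,\,K\varepsilon^{-k/2}\}\big).
\]
By Theorem~\ref{thm:upper}, $\tilde O(\min\{N,K\varepsilon^{-k/2}\})$ bits suffice for both metrics whenever $\varepsilon T\ge46A\log_2(44T)$.
\end{remark}

\begin{remark}[Short Messages with Unlimited Memory]
Suppose that memory is free, but each link carries $B$ bits per round in each direction. On the instances of Theorem~\ref{thm:lower}, an agent can rebuild its state from $F$, its action set, the seed, and the messages it has received. The theorem therefore applies with $s=\kappa B(T+1)$. In particular, for $K=N$ and bounded degree, regret and \textsc{ccv} remain linear until $BT$ is of order $N$.
\end{remark}

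\section{Conclusion}
We have determined, up to logarithmic factors, how belief size limits online learning with nonseparable costs and constraints, for bounded-degree networks and a fixed action dimension. At subexponential horizons, general problems require beliefs that grow linearly with the population. Anonymous problems require about $\min\{N,\varepsilon^{-k/2}\}$ bits for average error $\varepsilon$, and belief fusion attains this size.

Three questions remain. First, we prove the term $\sqrt{\Delta T}$ necessary for regret only, and single-agent results \cite{bmv} suggest that its counterpart in the \textsc{ccv} bound can be reduced in low dimension. Second, our hard function has exponentially many affine pieces, so structured costs may admit shorter beliefs. Third, the exact rate is open when memory is free and only bandwidth is limited.

\appendix

\subsection{Proof of Lemma~\ref{lem:fusion}}
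We first show that any $n\ge12$ groups can be reduced to at most $31n/32$ groups with error $O(k^2n^{-2/k})$.

Let group $a$ have value $x_a$ and contain a fraction $w_a$ of $S$. For a pair $e=\{a,b\}$ of groups, let $\bv_e$ be $\bx$ minus the profile obtained by merging $a$ and $b$. For every profile $\bp$ that is constant on groups,
\begin{equation}\label{eq:ve}
\langle\bp,\bv_e\rangle=\omega_e\,(p_a-p_b)^\top(x_a-x_b),
\end{equation}
where $\omega_e\triangleq w_aw_b/(w_a+w_b)\le\min\{w_a,w_b\}$. Put $h\triangleq11(12/n)^{1/k}$ and $\beta\triangleq8kh^2$.

\paragraph*{Step 1 (A matching for one direction)}
We claim that for every such $\bp$ with $\|\bp\|\le1$, some matching $M$ of at least $n/8$ pairs satisfies $\sum_{e\in M}\langle\bp,\bv_e\rangle\le\beta$.

Let $\rho_a\triangleq(1+|p_a|^2)^{1/2}$. Since $\sum_aw_a\rho_a^2\le2$, at least $n/2$ groups satisfy $w_a\rho_a^2\le4/n$. We sort these groups into bins. Define $j=j(a)\ge0$ by $4^j\le\rho_a<4^{j+1}$. If $2^jh\le1$, cut $[-5,5]^k$ into at most
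\[
\big(11/(2^jh)\big)^k=2^{-jk}n/12
\]
cubes of side $2^jh$. The bin of $a$ is then given by $j$ and the cube containing $x_a+4^{-j}p_a$. All groups with $2^jh>1$ share one extra bin.

There are at most $n/6+1\le n/4$ bins. Pairing groups within bins leaves at most one unpaired in each, so it produces at least $n/8$ pairs.

For a pair in a cube, the inequality $u^\top v\le|u+v|^2/4$ gives
\[
4^{-j}(p_a-p_b)^\top(x_a-x_b)\le k4^jh^2/4 .
\]
Since $\omega_e\le4\cdot16^{-j}/n$, we get $\langle\bp,\bv_e\rangle\le kh^2/n$. In the extra bin, $\rho_a>h^{-2}$, so $w_a|p_a|\le4/(n\rho_a)\le4h^2/n$. Hence a pair there has
\[
\langle\bp,\bv_e\rangle\le2(w_a|p_a|+w_b|p_b|)\le16h^2/n .
\]
There are at most $n/2$ pairs, and the claim follows.

\paragraph*{Step 2 (A fractional matching for all directions)}
Let $z$ minimize the norm of $\bv\triangleq\sum_ez_e\bv_e$ over the polytope
\[
z\ge0,\qquad\sum_{e\ni a}z_e\le1\ \text{ for all }a,\qquad\sum_ez_e\ge n/8 .
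\]
If $\bv\ne0$, put $\bp=\bv/\|\bv\|$. First-order optimality gives $\|\bv\|\le\langle\bp,\sum_ez'_e\bv_e\rangle$ for every $z'$ in the polytope. Taking $z'$ to be the indicator of the matching from Step~1 yields $\|\bv\|\le\beta$.

\paragraph*{Step 3 (Rounding)}
The profile $\bv$ and the degrees $\sum_{e\ni a}z_e$ amount to $(k+1)n$ linear functions of $z$. By Carath\'eodory's theorem for cones, we may keep their values and assume that $z\ge0$ has at most $(k+1)n$ nonzero entries. This also preserves $\sum_ez_e$.

Call $e$ \emph{heavy} if $z_e\ge1/(16(k+1))$. The other pairs have total weight at most $n/16$, so the heavy pairs have total weight at least $n/16$. Let $M$ be a maximal matching of heavy pairs. Every heavy pair meets one of the $2|M|$ matched groups, and each group has degree at most one. Thus $|M|\ge n/32$. Merge the pairs of $M$ to obtain $\bx'=\bx-\sum_{e\in M}\bv_e$.

\paragraph*{Step 4 (Using anonymity)}
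Let $F$ be admissible, and choose $\bp\in\partial F(\bx)$ constant on groups. Then $\|\bp\|\le1$. Swapping a member of $a$ with a member of $b$ does not change $F$, so the subgradient inequality gives $(p_a-p_b)^\top(x_a-x_b)\ge0$. By \eqref{eq:ve}, $\langle\bp,\bv_e\rangle\ge0$ for every pair $e$. Therefore
\begin{align*}
F(\bx)-F(\bx')&\le\sum_{e\in M}\langle\bp,\bv_e\rangle\\
&\le16(k+1)\langle\bp,\bv\rangle\le16(k+1)\beta .
\end{align*}
Since $M$ does not depend on $F$, this proves $\delta(\bx,\bx')=O(k^2n^{-2/k})$.

\paragraph*{Step 5 (Iteration)}
If $m\ge12$, repeat the reduction while more than $m$ groups remain. By the triangle inequality, the total error is at most
\[
O(k^2m^{-2/k})\sum_{j\ge0}(31/32)^{2j/k}=O(k^3m^{-2/k}).
\]
If $m<12$, merge all groups. The error is then at most $2\le288\,m^{-2/k}$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:err}}
Let $\mathcal O(\by)$ be the convex hull of the profiles obtained by permuting $\by$ within classes. Then $\delta(\bx,\by)$ equals the distance from $\bx$ to $\mathcal O(\by)$. Indeed, an admissible $F$ is at most $F(\by)$ on $\mathcal O(\by)$, which gives one inequality. The distance to $\mathcal O(\by)$ is itself admissible, which gives the other.

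Suppose that $\bx$ and $\by$ differ only on disjoint sets $S_1,S_2,\dots$, each inside a class. These sets can be permuted independently, and a product of convex hulls is the convex hull of the product. Hence
\begin{equation}\label{eq:add}
\delta(\bx,\by)^2\le\sum_b\frac{|S_b|}N\,\delta(\bx_{S_b},\by_{S_b})^2 .
\end{equation}

Consider the upward passes that produced $\hat\by_t$. For each agent, take the packet of largest rank at most $j$ that contained it, and let $\by^{(j)}$ give the agent the mean of its group in that packet. Then $\by^{(0)}=\by_t$ and $\by^{(J)}=\hat\by_t$ for $J=\lfloor\log_2N\rfloor$.

The packets of rank $j$ are disjoint. The profile $\by^{(j)}$ arises from $\by^{(j-1)}$ by at most one application of Lemma~\ref{lem:fusion} in each of them. So \eqref{eq:add} gives $\delta(\by^{(j-1)},\by^{(j)})\le C_km^{-2/k}$. Summing over $j$ proves the first inequality. If no class has more than $m$ members, no groups are ever merged, and $\hat\by_t=\by_t$.

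Since $\bp$ is constant on groups, $\langle\bp,\hat\by_t\rangle=\langle\bp,\by_t\rangle$. The second inequality is therefore the subgradient inequality at $\hat\by_t$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:drift}}
Fix a layer $\ell$ and one of its two iterates. Let $\langle\cdot,\cdot\rangle_\ell$ and $\|\cdot\|_\ell$ sum over this layer only, still with the factor $1/N$. Let $I_1,\dots,I_J$ be the blocks in which the iterate is active, truncated at round $t$, and let $\by^j$ be its value in $I_j$. Put
\[
\mathbf D_j\triangleq\sum_{\nu\in I_j}\mathbf d_\nu,\qquad\eta_j\triangleq\alpha_\ell/\lambda_{\max I_j}.
\]
Define $\by^{J+1}$ by the update formula, even if $I_J$ is incomplete.

Projection is nonexpansive, and rounding increases a squared distance between points of $\B$ by at most $4/T$. Hence
\begin{align*}
\langle\mathbf D_j,\by^j-\bu\rangle_\ell\le{}&\frac{\|\by^j-\bu\|_\ell^2-\|\by^{j+1}-\bu\|_\ell^2}{2\eta_j}\\
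&+\frac{\eta_j}2\|\mathbf D_j\|_\ell^2+\frac{2\theta_\ell}{T\eta_j}.
\end{align*}
The steps $\eta_j$ are nonincreasing, and $\|\by^j-\bu\|^2_\ell\le4\theta_\ell$. So the first terms sum to at most $2\theta_\ell\lambda_t/\alpha_\ell$. Since $\|\mathbf d_\nu\|\le3\lambda_\nu$, the second term is at most $4.5\,\alpha_\ell\lambda_t\tau_\ell|I_j|$.

The two iterates together have at most $T$ blocks, of total length at most $T$. Their joint contribution is thus at most
\[
\lambda_t\Big(\frac{6\theta_\ell}{\alpha_\ell}+4.5\,\alpha_\ell\tau_\ell T\Big)=10.5\,\lambda_t\sqrt{\theta_\ell\tau_\ell T}.
\]
Summing over layers gives $\sum_{\nu\le t}\langle\mathbf d_\nu,\by_\nu-\bu\rangle\le10.5A\lambda_t$.

Finally, $\mathbf d_\nu$ is within $3\lambda_t/T$ of $\bp_\nu+\br_\nu+\lambda_\nu\bq_\nu$, and $\|\by_\nu-\bu\|\le2$. Removing the rounding adds at most $6\lambda_t\le6A\lambda_t$. \hfill$\blacksquare$

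\subsection{Proof of Theorem~\ref{thm:upper}}
\paragraph*{Step 1 (The multiplier)}
The function $[g_\nu]^+$ is admissible and vanishes at $\ba^\star$. Lemma~\ref{lem:err} therefore gives $Q_\nu-Q_{\nu-1}\le\langle\bq_\nu,\by_\nu-\ba^\star\rangle$. Moreover,
\begin{align*}
\sum_{\nu\le t}\lambda_\nu(Q_\nu-Q_{\nu-1})&\ge\int_0^{Q_t}2^{\lfloor z/(18A)\rfloor}\,dz\\
&\ge18A(\lambda_t-1).
\end{align*}
Let $Z_t\triangleq\sum_{\nu\le t}\langle\bp_\nu+\br_\nu,\by_\nu-\ba^\star\rangle$, so that $Z_t\ge-4T$. Lemma~\ref{lem:drift} with $\bu=\ba^\star$ now yields $Z_t+A\lambda_t\le18A$. Consequently,
\[
Z_T\le17A,\quad\lambda_t\le22T,\quad Q_T\le18A\log_2(44T).
\]

\paragraph*{Step 2 (Executed actions)}
In layer $\ell$, we have $|a_{i,t}-y_{i,t}|\le1$ for $t\le2\tau_\ell$. Afterwards the iterate is a rounded point of $\X_i$, so the difference is at most $1/T$. Thus
\[
\sum_t\|\ba_t-\by_t\|\le1+\sum_\ell\sqrt{\theta_\ell}\min\{2\tau_\ell,T\}\le3A .
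\]
Lemma~\ref{lem:err} and the convexity of the local costs give
\[
f_t(\by_t)-f_t(\ba^\star)\le\epsilon+\langle\bp_t+\br_t,\by_t-\ba^\star\rangle .
\]
Since $f_t$ is $2$-Lipschitz, $\mathcal R\le6A+\epsilon T+Z_T\le23A+\epsilon T$. Likewise, $[g_t(\by_t)]^+\le\epsilon+Q_t-Q_{t-1}+1/T$, so
\[
\mathcal C\le3A+\epsilon T+Q_T+1\le19A\log_2(44T)+\epsilon T .
\]

\paragraph*{Step 3 (Belief size)}
For each layer and iterate, a node forwards at most one packet per class and rank. This is at most $Km\log_2(2N)$ groups. Over all layers and children, a node therefore handles $O(\kappa Km\log^2(2N))$ groups. The groups that it collects for one iterate are disjoint, so their number is also $O(N)$.

A group requires $O(k)$ numbers for its labels, size, sum, price, and routing record. A node stores $O(k)$ further numbers, and one multiplier per layer. Each of $|p_{i,t}|,|q_{i,t}|,|r_{i,t}|$ is at most $\sqrt N$, and $\lambda_t\le22T$. Hence every stored number is a multiple of $1/(kT)$ of magnitude polynomial in $NT$, and it takes $O(\log(kNT))$ bits. \hfill$\blacksquare$

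\subsection{Proof of Theorem~\ref{thm:lower}}
The action sets of at most half of the agents will encode a codeword $z$. The function $F$ will ask the other agents to move in a direction $\sigma(z)\in\{\pm1\}$. We then choose $\sigma$ so that no algorithm with short beliefs can predict it.

\paragraph*{Step 1 (Action sets)}
By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of $\{\pm1\}^n$. Greedy selection therefore gives a code $\mathcal W\subseteq\{\pm1\}^n$ with $|\mathcal W|\ge e^{n/8}$ and pairwise distances at least $n/4$.

Number the agents class by class, and let $R\triangleq\lfloor N/(2n)\rfloor\ge N/(4n)$. Call the first $nR$ agents \emph{anchors}, and divide them into $n$ consecutive \emph{runs} of length $R$. The other agents, at least $N/2$ of them, are \emph{free}. Let $J_i$ be the set of runs that meet the class of agent $i$. Since the classes are balanced, $J_i$ consists of at most $P\triangleq\lfloor8n/K\rfloor+2$ consecutive runs.

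Put $h\triangleq P^{-1/k}/4$, and let $e_1$ be the first coordinate vector. By comparing volumes, the ball of radius $1/4$ around $3e_1/4$ contains $P$ points at mutual distances at least $h$. Assign them cyclically to the runs, and let $\mu_j$ be the point of run $j$. Then $1/2\le|\mu_j|\le1$, and the points $\pm\mu_j$ with $j\in J_i$ are at mutual distances at least $h$.

In \emph{instance} $z\in\mathcal W$, an anchor in run $j$ has $\X_i=\{z_j\mu_j\}$. A free agent has $\X_i=\{be_1/8:b\in[-1,1]\}$.

\paragraph*{Step 2 (The function)}
For $w\in\mathcal W$, let $\phi_{i,w}(x)$ be the maximum of $0$ and the affine functions
\[
|x|^2-|x-\xi\mu_j|^2+h^2\mathbf 1\{\xi=w_j\},\quad j\in J_i,\ \xi=\pm1 .
\]
It is convex and $2$-Lipschitz, and it depends on $i$ only through the class of $i$. For $|x|\le1/8$, each of these affine functions is at most $|\mu_j|/4-|\mu_j|^2+1/16<0$, so $\phi_{i,w}(x)=0$. For $j\in J_i$, the separation of the points gives
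\[
\phi_{i,w}(z_j\mu_j)=|\mu_j|^2+h^2\mathbf 1\{z_j=w_j\}.
\]

Fix $\sigma:\mathcal W\to\{\pm1\}$, and put $\gamma\triangleq h^2/32$. Let $\bx^w$ be the joint action of instance $w$ in which every free agent plays $\sigma(w)e_1/8$. Define
\begin{align*}
H_w(\bx)&\triangleq\frac1N\sum_i\big(\phi_{i,w}(x_i)-\gamma\sigma(w)e_1^\top x_i\big),\\
F(\bx)&\triangleq\frac13\max_{w\in\mathcal W}\{H_w(\bx)-H_w(\bx^w)\}.
\end{align*}
The function $F$ is admissible. For $w\ne z$,
\[
H_w(\bx^z)-H_w(\bx^w)\le-h^2\cdot\frac RN\cdot\frac n4+2\gamma\le0 ,
\]
so $F(\bx^z)=0$ and instance $z$ is feasible.

If the free agents play $b_ie_1/8$ in instance $z$, the term $w=z$ gives
\[
F(\ba)\ge\frac\gamma{24N}\sum_{i\text{ free}}\big(1-\sigma(z)b_i\big)\ge0 .
\]
Let $\bar b(z)\in[-1,1]$ be the average of $b_i$ over all free agents and rounds. Then
\begin{equation}\label{eq:loss}
\mathcal R=\mathcal C=\sum_tF(\ba_t)\ge\frac{\gamma T}{48}\big(1-\sigma(z)\bar b(z)\big).
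\end{equation}

\paragraph*{Step 3 (Counting algorithms)}
Once $F$ and the seed are fixed, an algorithm acts on these instances through a family of lookup tables. There is one table for each agent and each time $0,\dots,T$, where time $0$ sets the initial belief. The input of a table is one bit specifying $\X_i$ and at most $(\kappa+1)s$ belief bits. Its output is a new belief and, for a free agent, a number $b\in[-1,1]$. A family of tables determines the function $\bar b$ without reference to $\sigma$.

Let $\Pi$ be the set of families in which every $b$ is $\pm1$. Then
\begin{align*}
\ln|\Pi|&\le N(T+1)\,2^{(\kappa+1)s+1}(s+1)\ln2\\
&<4NT\,2^{(\kappa+2)s}\le e^{n/8}/8\le|\mathcal W|/8 .
\end{align*}
Draw $\sigma$ uniformly at random. For a fixed family, Hoeffding's inequality shows that
\begin{equation}\label{eq:corr}
\frac1{|\mathcal W|}\sum_{z\in\mathcal W}\sigma(z)\bar b(z)\le\frac12
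\end{equation}
fails with probability at most $e^{-|\mathcal W|/8}$. By the union bound, some $\sigma$ satisfies \eqref{eq:corr} for all families in $\Pi$. We use this $\sigma$ to define $F$.

When the belief outputs of the tables are fixed, the left side of \eqref{eq:corr} is linear in their action outputs. It is thus maximized at outputs $\pm1$. So \eqref{eq:corr} holds for every family, and hence for every algorithm and every seed.

Averaging \eqref{eq:loss} over the seed and over $z$ shows that some instance has
\[
\E\mathcal R=\E\mathcal C\ge\frac{\gamma T}{96}=\frac{TP^{-2/k}}{49152}.
\]
Since $P\le10\max\{1,n/K\}$ and $10^{2/k}\le100$, the theorem follows. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:net}}
\paragraph*{Step 1 (Two distant sets)}
We use Bourgain's theorem in the following form \cite{bourgain}, \cite[Sec.~15.7]{matousek}. Every $N$-point metric space has a random nonempty subset $S$ such that, for all points $i,j$,
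\[
\E|\dist(i,S)-\dist(j,S)|\ge\frac{c'\dist(i,j)}{\log(2N)},
\]
where $c'>0$ is absolute. Hence some integer-valued $1$-Lipschitz function $\psi=\dist(\cdot,S)$ has $N^{-2}\sum_{i,j}|\psi(i)-\psi(j)|\ge c'\Delta/\log(2N)$.

Subtract an integer median from $\psi$, and change its sign if necessary. We obtain
\[
\sum_{\rho=1}^{N}\frac{|\{\psi\ge\rho\}|}N=\frac1N\sum_i[\psi(i)]^+\ge\frac{c'\Delta}{4\log(2N)} .
\]
Comparison with the harmonic series gives an integer $\rho\ge1$ for which $U\triangleq\{\psi\ge\rho\}$ and $\theta\triangleq|U|/N$ satisfy
\[
\theta\rho=\Omega\big(\Delta/\log^2(2N)\big).
\]
The set $V\triangleq\{\psi\le0\}$ has at least $N/2$ members and is at distance at least $\rho$ from $U$. In particular, $\theta\le1/2$ and $\rho\le T$.

\paragraph*{Step 2 (The instance)}
Take $\X_i=\B$ and $g_t=0$. Let $F_t(\bx)$ be the standard deviation of the numbers $e_1^\top x_i$, which is admissible for any classes. If $\chi_U$ and $\chi_V$ are the means of these numbers over $U$ and $V$, then $F_t(\bx)\ge\sqrt{\theta/2}\,|\chi_U-\chi_V|$.

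Cut time into blocks of $\rho$ rounds. Draw an independent uniform sign for each block, and let $\xi_t$ be the sign of the block containing $t$. Set $f_{i,t}(x)=\xi_te_1^\top x/\sqrt{2\theta}$ for $i\in U$, and $f_{i,t}=0$ otherwise. Assumption~\ref{ass:reg} holds, and
\[
f_t(\bx)\ge\sqrt{\theta/2}\,\big(|\chi_U-\chi_V|+\xi_t\chi_U\big)\ge\sqrt{\theta/2}\;\xi_t\chi_V .
\]

Information travels one hop per round, so the actions of $V$ during a block are independent of that block's sign. The expected total cost is therefore nonnegative. One of the two profiles in which everyone plays $e_1$ or everyone plays $-e_1$ has total cost $-\sqrt{\theta/2}\,|\sum_t\xi_t|$.

The squared block lengths sum to at least $T^2/\lceil T/\rho\rceil\ge\rho T/2$. Khintchine's inequality then gives $\E|\sum_t\xi_t|\ge\sqrt{\rho T}/2$. Thus some choice of signs has $\E\mathcal R\ge\sqrt{\theta\rho T/8}$, and Step~1 completes the proof. \hfill$\blacksquare$

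\subsection{Proof of Theorem~\ref{thm:main}}
Proposition~\ref{prop:net} gives $\mathcal M(s)=\tilde\Omega(\sqrt{\Delta T})$ for every $s$. If $s+\log(NT)\le cN$ with $c$ small enough, then $n\le N/2$ in Theorem~\ref{thm:lower}. Since $n=\tilde O(s)$, that theorem supplies the second term of the lower bound.

For the upper bound, let
\[
m=\Big\lfloor\frac{s}{C'K\log^3(2NT)}\Big\rfloor ,
\]
where $C'$ is a sufficiently large constant depending on $k$ and $\kappa$. If $m\ge1$, Algorithm~\ref{alg} fits in $s$ bits, and Theorem~\ref{thm:upper} applies with $\epsilon=\tilde O((K/s)^{2/k})$. If $m=0$, then $\min\{1,K/s\}=\tilde\Omega(1)$. In that case any fixed action suffices, because it has $\mathcal R\le4T$ and $\mathcal C\le2T$.

Finally, if $s\ge CN\log(NT)$ with $C$ large enough, Algorithm~\ref{alg} fits in $s$ bits with $m=N$, and then $\epsilon=0$. \hfill$\blacksquare$

\end{document}
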